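# Bounding the k-family-wise error rate when the permutations are reused

Claude

*Autonomous unpublished manuscript*

**Abstract.** Permutation bounds on the k-family-wise error rate (k-FWER) are usually proved on average over the sampled permutations. De Bie and Shawe-Taylor stated a bound, uniform in k, that is meant to survive once the permutations have been fixed, at the price of a binomial correction to the level. We show that invariance under label permutations does not suffice for this statement, and that a stronger one holds if the $n$ samples are also exchangeable. For a given data distribution and two classes, the variance behind the correction can be divided by $n-1$. For large $n$, almost every list of permutations is valid for all data distributions and all test statistics at once, with a correction that is only an $O(\sqrt{\ln\ln n/\ln n})$ fraction of the binomial one. Neither result restricts the number of permutations, the number of hypotheses or the dependence between the tests. Both extend to closed testing bounds on the false discovery proportion.

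## 1 Introduction

Suppose that the expression of many genes is measured in $n$ tissue samples, each labelled with its tissue type. To find the genes that are related to the label, one compares their test statistics with those obtained after permuting the labels. The k-FWER [12] is the probability that at least $k$ unrelated genes are selected. A bound that is uniform in $k$ lets the user choose $k$ afterwards, and gives bounds on the false discovery proportion (FDP).

In practice only a list $G_m$ of $m$ random permutations is used, and the thresholds are set so that at most $h$ of the permuted data sets cross them. The error probability is then at most $p=(h+1)/(m+1)$ on average over $G_m$ [2, 8]. However, the list is often drawn once and then kept, for instance by fixing a random seed. What matters in that case is the error probability given $G_m$.

De Bie and Shawe-Taylor [4] raised this question. Their main result, Theorem 5, states that with probability $1-\delta$ over $G_m$ the error probability is at most a binomial confidence limit $\overline{\mathrm{Bin}}(m,h,\delta)$, for every null distribution. For fixed $\delta$ this limit exceeds $p$ by a term of order $\sqrt{p/m}$. As we explain below, their argument does not give the statement for every distribution, and an additional assumption is needed.

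In this paper we assume that the samples are exchangeable, as independent and identically distributed samples are, and we obtain two improvements. First, for a given distribution with two classes, the error probability is at most
$$p+\sqrt{\frac{1-\delta}{\delta}\cdot\frac{p(1-p)}{(m+2)(n-1)}}$$
with probability $1-\delta$. A companion bound is strictly below $\overline{\mathrm{Bin}}(m,h,\delta)$ whenever $n\ge7$ and $\delta\le0.1$. Second, for large $n$ and with probability $1-n^{-1/2}$, the error probability is at most
$$p+O\left(\sqrt{\frac pm\cdot\frac{\ln\ln n}{\ln n}}\right)$$
simultaneously for all distributions and test statistics, including those chosen with knowledge of $G_m$. We prove both results for a single test, and then for the k-FWER in Theorem 3.

## 2 Multiple hypothesis testing with a fixed list of permutations

The data are $X=(W,y)$, where $W$ holds the expression levels and $y$ is the label vector. There are $q\ge2$ non-empty classes, whose sizes are fixed but arbitrary. Let $Y$ be the set of labellings with these class sizes, and $\mu$ the uniform distribution on $Y$. The symmetric group $S_n$ acts transitively on $Y$. The list $G_m=(g_1,\dots,g_m)$ consists of independent uniform elements of $S_n$. Throughout, $0\le h<m$ and $p=(h+1)/(m+1)$.

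Following [4], we call the test statistics $\pi_\alpha(W,y)$ pattern functions. They are indexed by a finite set $A$, and $\bar A\subseteq A$ is the unknown set of false null hypotheses. For $z\in Y$ write $V(z)=(\pi_\alpha(W,z))_{\alpha\in A\setminus\bar A}$. We make two assumptions on the distribution $\mathcal D$ of $X$.

- **(A1)** The labelling $y$ is uniform on $Y$ and independent of $(V(z))_{z\in Y}$.
- **(A2)** For every $c\in S_n$, the arrays $(V(cz))_{z\in Y}$ and $(V(z))_{z\in Y}$ have the same distribution.

Assumption (A1) expresses the label invariance used in [4]. Both assumptions hold, given the class sizes, in the usual gene expression model. There the labelled samples are i.i.d., the null genes are jointly independent of the label, and $\pi_\alpha$ is a function of gene $\alpha$ and the labels that ignores the order of the samples.

Fix a set $\mathcal K\subseteq\{1,\dots,|A|\}$ and thresholds $\sigma_\alpha(\tau,k)$ that are non-decreasing and left-continuous in a real parameter $\tau$. As in [2, 8], this family does not depend on $X$, while the choice of $\tau$ does. We say that a labelling $z$ *crosses at $\tau$ on* $I\subseteq A$ if
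$$\exists k\in\mathcal K:\ \#\{\alpha\in I:\pi_\alpha(W,z)\ge\sigma_\alpha(\tau,k)\}\ge k.$$
A *calibration* is any measurable choice $\hat\tau=\hat\tau(X,G_m)$ such that
$$\#\{i: g_iy\text{ crosses at }\hat\tau\text{ on }A\}\le h.\tag{1}$$
The quantity bounded in Theorem 5 of [4], where $\hat p=h/m$, is
$$\mathrm{Err}(G_m)=P_{X\sim\mathcal D}\big(y\text{ crosses at }\hat\tau\text{ on }A\setminus\bar A\big).$$
It is the probability that, for some $k\in\mathcal K$, the thresholds $\sigma_\alpha(\hat\tau,k)$ produce $k$ or more false rejections.

**Definition 1 (Binomial tail and its inverse).** *Let $B$ have the $\mathrm{Beta}(h+1,m-h)$ distribution, and put $b(u)=P(B>u)$. For $\delta\in(0,1)$, let $\overline{\mathrm{Bin}}(m,h,\delta)$ be the solution $u$ of $b(u)=\delta$.*

We write $N_u$ for a binomial variable with parameters $m$ and $u$. Then $b(u)=P(N_u\le h)$ on $[0,1]$, so this definition agrees with the one in [4]. The variable $B$ has a log-concave density, mean $p$ and variance $p(1-p)/(m+2)$.

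The argument in [4] applies a binomial bound for fixed $X$ and then integrates over $X$. But the exceptional set of lists depends on $X$. The following example shows that this gap cannot be closed under (A1) alone.

**Proposition 1.** *Fix $h\ge1$, $\delta\in(0,1)$ and a sufficiently large $m$. Take two classes of equal size, coded 0 and 1, and let $A=Y$, $\mathcal K=\{1\}$, $\pi_\alpha(W,z)=\sum_jW_{\alpha j}z_j$ and $\sigma_\alpha(\tau,1)=\tau$. Let the calibration attain equality in (1) whenever possible. Then, with probability tending to 1 as $n\to\infty$, there is a distribution satisfying (A1) with $\bar A=\emptyset$ and $\mathrm{Err}(G_m)>\overline{\mathrm{Bin}}(m,h,\delta)$.*

*Proof.* Join each $z\in Y$ to all $g_iz$, and delete the vertices fixed by some non-empty reduced word of length at most 3 in the $g_i^{\pm1}$. Each such word is a uniform permutation, or the square or cube of one, so it has at most 2 fixed points on average. With probability tending to 1, all these words have at most $n/2$ fixed points, and hence at most $3n/4$ cycles. Each then fixes at most $2^{3n/4}=o(|Y|)$ labellings.

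The remaining graph has no loops or triangles, and its degrees are at most $2m$. By [18], such a graph has an independent set $Z$ containing a proportion at least of order $(\ln m)/m$ of its vertices.

Let $W$ be deterministic, with $W_{\alpha j}=\alpha_j\mathbf 1\{\alpha\in Z\}+2^{-j-1}$, and let $y$ be uniform. The values $\max_\alpha\pi_\alpha(W,z)$ are distinct for distinct $z$, and are larger on $Z$ than outside it. If $y\in Z$, the labellings $g_iy$ are distinct and lie outside $Z$. Equality in (1) is then possible, and it forces a false rejection. Hence $\mathrm{Err}(G_m)\ge\mu(Z)$, whereas $\overline{\mathrm{Bin}}(m,h,\delta)\le p/\delta=O(1/m)$ by Markov's inequality. ∎

## 3 Testing a single hypothesis under a given distribution

Call a random function $T:Y\to[-\infty,\infty]$ an *exchangeable score* if $T\circ c$ has the same distribution as $T$ for every $c\in S_n$. With $y$ uniform and independent of $T$, the level of the permutation test given the list is
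$$\varepsilon_T(G_m)=P_{T,y}\big(\#\{i:T(g_iy)\ge T(y)\}\le h\big).$$
We write $\psi_y(G_m)$ for the same probability with $y$ held fixed, so that $\varepsilon_T=E_y\psi_y$.

Let $U_y=\mu\{z:T(z)\ge T(y)\}$. For uniform $y$ we have $P(U_y\le u)\le u$. By exchangeability the law of $U_y$ does not depend on $y$. Hence, for each fixed $y$ and each bounded non-increasing function $\beta$,
$$E\,\beta(U_y)\le\int_0^1\beta(u)\,du.\tag{2}$$

Our first lemma is an instance of the classical fact that comonotone sums are largest in convex order [14].

**Lemma 1.** *For all $y\in Y$ and $x\in\mathbb R$, $\ E(\psi_y-x)_+^2\le E(B-x)_+^2$.*

*Proof.* Given $T$, the count in the definition of $\psi_y$ is binomial with parameters $m$ and $U_y$. Let $x\ge0$ and $a=P(\psi_y>x)$. By Fubini's theorem and (2),
$$E\big[\psi_y\mathbf 1\{\psi_y>x\}\big]\le E\min\{a,b(U_y)\}\le\int_0^1\min\{a,b(u)\}\,du\le ax+\int_x^\infty b(u)\,du.$$
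Thus $E(\psi_y-x)_+\le E(B-x)_+$. The same inequality for $x<0$ follows from the case $x=0$. Integrating it over $[x,\infty)$ gives the result. ∎

The gain over the binomial bound comes from averaging over $y$, because different labellings reveal different information about a permutation. We quantify this with standard representation theory [17].

For a partition $\lambda$ of $n$, let $d_\lambda$ and $\chi_\lambda$ be the dimension and character of the corresponding irreducible representation of $S_n$. Let $a_\lambda$ be its multiplicity in $L^2(Y,\mu)$. By Young's rule, $a_\lambda$ is the number of semistandard tableaux of shape $\lambda$ whose content is given by the class sizes. In particular it vanishes if $\lambda$ has more than $q$ rows. Put
$$\theta=\max_{\lambda\ne(n)}a_\lambda/d_\lambda.$$
For $q=2$ all non-zero multiplicities equal 1. If $n\ge5$, the smallest dimension of a two-row shape is $d_{(n-1,1)}=n-1$. So **$\theta=1/(n-1)$ for two classes of any sizes when $n\ge5$**.

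**Lemma 2.** *Let $\nu$ be a real function of $G_m$, and for fixed $y$ put $\nu_y=E[\nu\mid g_1y,\dots,g_my]$. Then $E_y\operatorname{Var}(\nu_y)\le\theta\operatorname{Var}(\nu)$.*

*Proof.* On $L^2(S_n)$, conditional expectation given $gy$ is the projection $Q_y$ that averages over right translations by the stabiliser of $y$. On an irreducible subspace of type $\lambda$ it has trace $a_\lambda$, by Frobenius reciprocity. The average $E_yQ_y$ commutes with all right translations, so by Schur's lemma it acts there as the scalar $a_\lambda/d_\lambda$. Therefore $E_y\|Q_yf\|^2\le\theta\|f\|^2$ whenever $f$ has mean zero.

Now write $\nu-E\nu=\sum_if_i$, where $f_i$ depends on $g_1,\dots,g_i$ and has mean zero in $g_i$. Functions of these $m$ types form orthogonal subspaces, each preserved by $Q_y^{\otimes m}$. If $Q_y^{(i)}$ acts on the $i$th variable only, then
$$E_y\operatorname{Var}(\nu_y)=\sum_iE_y\|Q_y^{\otimes m}f_i\|^2\le\sum_iE_y\|Q_y^{(i)}f_i\|^2\le\theta\sum_i\|f_i\|^2.\qquad∎$$

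**Theorem 1.** *Let $T$ be an exchangeable score, let $\delta\in(0,1)$, and put $\delta_*=\delta/(\delta+\theta(1-\delta))$. With probability at least $1-\delta$ over $G_m$,*
$$\varepsilon_T(G_m)\le\varepsilon_1:=\min\left\{p+\sqrt{\frac{\theta(1-\delta)}{\delta}\cdot\frac{p(1-p)}{m+2}},\ \ \overline{\mathrm{Bin}}\Big(m,h,\frac{2\delta_*}{e^2}\Big)\right\}.$$

*Proof.* We use the second-order quantile bound of Pinelis [16],
$$t_*=\inf_{x\in\mathbb R}\big\{x+\delta_*^{-1/2}\|(B-x)_+\|_2\big\}.$$
Suppose that the event $\{\varepsilon_T>t_*\}$ has probability greater than $\delta$, and let $\nu$ be its indicator divided by its probability. Then $E[\nu\varepsilon_T]>t_*$. By Lemma 2,
$$E_yE\nu_y^2\le1+\theta(1/\delta-1)=1/\delta_*.$$
The variable $\psi_y$ is a function of $g_1y,\dots,g_my$, and $\nu_y$ is non-negative with mean 1. So for every $x$, the Cauchy–Schwarz inequality and Lemma 1 give
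$$E[\nu\varepsilon_T]=E_yE[\nu_y\psi_y]\le x+E_yE[\nu_y(\psi_y-x)_+]\le x+\delta_*^{-1/2}\|(B-x)_+\|_2.$$
This is a contradiction. It remains to show that $t_*\le\varepsilon_1$.

For the first term, use $\|(B-x)_+\|_2^2\le\operatorname{Var}B+(p-x)^2$. Minimising over $x$ gives $t_*\le p+\sqrt{(1/\delta_*-1)\operatorname{Var}B}$.

For the second, let $t$ satisfy $b(t)=2\delta_*/e^2$. Since $b$ is log-concave, $b(u)\le b(t)e^{-\eta(u-t)}$ for all real $u$, where $\eta=-b'(t)/b(t)>0$. With $x=t-2/\eta$,
$$E(B-x)_+^2=\int_x^\infty2(u-x)b(u)\,du\le\frac{2e^2b(t)}{\eta^2}=\frac{4\delta_*}{\eta^2}.$$
Hence $t_*\le x+2/\eta=t$. ∎

## 4 Testing a single hypothesis under all distributions at once

In Theorem 1 the exceptional set of lists depends on the law of $T$. We now remove this dependence. For an exchangeable score, the list $(g_i)$ has the same level as any conjugate list $(cg_ic^{-1})$. We will show that, for a typical fixed list, the randomness of $c$ alone makes every relevant count behave like a binomial variable in its low moments.

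In this section $n$ is sufficiently large in terms of $q$ only, and $r$ is the largest even integer not exceeding $\ln n/(20\ln\ln n)$. Norms on $S_n$ and on powers of $Y$ refer to the uniform probability measures.

**Lemma 3.** *Let $\lambda\ne(n)$ have at most $q$ rows, and put $\ell=n-\lambda_1$. Then:*

1. *$a_\lambda\le\min\{q^\ell,(n+1)^{q^2}\}$.*
2. *$d_\lambda\ge(n^{9/10}/2)^\ell$ if $\ell\le n^{1/10}$, and $d_\lambda\ge2^{\lfloor n^{1/10}\rfloor}$ otherwise.*
3. *For even $j\ge2$, $\ \|\chi_\lambda\|_j^j\le\min\{e^4(qj)^{j\ell},(n+1)^{q^j}\}$.*

*Proof.* (1) A semistandard tableau of given content is determined by its entries below the first row. It is also determined by the number of times each symbol occurs in each row.

(2) For $i\le\min\{\ell,\lambda_1\}$, take a subdiagram consisting of the first row and $i$ further boxes. Place $1,\dots,i$ at the start of the first row, and choose any $i$ of the remaining $\lambda_1$ numbers for the lower boxes. Each choice yields a standard tableau, which extends to one of shape $\lambda$. Thus $d_\lambda\ge\binom{\lambda_1}{i}\ge(\lambda_1/i)^i$. In the first case take $i=\ell$. In the second take $i=\lfloor n^{1/10}\rfloor$ and use $\lambda_1\ge n/q$.

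(3) The mean of $\chi_\lambda^j$ is the dimension of the invariant subspace of the $j$th tensor power. The representation $\lambda$ occurs in the permutation representation on labellings with class sizes $\lambda$. So this dimension is at most the number of orbits of $j$-tuples of such labellings.

View a tuple as a $j\times n$ array. Its orbit is determined by the multiplicities of the $q^j$ possible columns, which gives the bound $(n+1)^{q^j}$. For the other bound, let $|x|$ count the entries of a column $x$ that differ from 1. These counts sum to $j\ell$ over the array. So for $t=1/(qj)$ the number of orbits is at most
$$t^{-j\ell}\prod_{|x|>0}(1-t^{|x|})^{-1}\le t^{-j\ell}\exp\Big(2\big[(1+(q-1)t)^j-1\big]\Big)\le e^4(qj)^{j\ell}.\qquad∎$$

*Remark 1.* Parts 1 and 2 give $a_\lambda/d_\lambda=o(1/n)$ uniformly over $\ell\ge2$. Since $a_{(n-1,1)}=q-1$, we have $\theta=(q-1)/(n-1)$ for any fixed $q$ and large $n$.

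For $w\in S_n$ and $z,z'\in Y$, define
$$\rho_w(z,z')=|Y|\,P_g(g^{-1}wg\,z=z'),$$
where $g$ is uniform on $S_n$. This is the transition density of a random conjugate of $w$.

**Lemma 4.** *If $w,z,z'$ are independent and uniform, then $E|\rho_w(z,z')-1|^j\le2n^{-4/5}$ for every integer $2\le j\le r$.*

*Proof.* By the Cauchy–Schwarz inequality it suffices to treat even $j$. Let $\Pi_\lambda(z,z')$ be the kernel, with respect to $\mu$, of the projection of $L^2(Y)$ onto its isotypic component of type $\lambda$. By Schur's lemma,
$$\rho_w(z,z')-1=\sum_{\lambda\ne(n)}\chi_\lambda(w)\,\Pi_\lambda(z,z')/d_\lambda.$$
Transitivity gives $\Pi_\lambda(z,z)=a_\lambda d_\lambda$. Hence $|\Pi_\lambda|\le a_\lambda d_\lambda$ and $E\Pi_\lambda^2=a_\lambda d_\lambda$, so that $\|\Pi_\lambda/d_\lambda\|_j\le a_\lambda d_\lambda^{-1/j}$. By independence and the triangle inequality,
$$\|\rho-1\|_j\le\sum_{\lambda\ne(n)}\|\chi_\lambda\|_j\,a_\lambda\,d_\lambda^{-1/j}.$$

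Put $x=2q^2j(2n^{-9/10})^{1/j}$. The choice of $r$ ensures that $(32q^2r)^r\le n^{1/10}$. Therefore $(16x)^j\le2n^{-4/5}$, and in particular $x\le1/16$.

There are at most $2^\ell$ partitions with a given $\ell$. By Lemma 3, the terms with $\ell\le n^{1/10}$ sum to at most $e^2\sum_{\ell\ge1}x^\ell\le15x$. There are at most $(n+1)^q$ other non-zero terms. Since $q^r=n^{o(1)}$, they sum to at most
$$(n+1)^{q+q^2}\Big((n+1)^{q^r}2^{-\lfloor n^{1/10}\rfloor}\Big)^{1/r}\le1/n\le x.$$
Thus $\|\rho-1\|_j^j\le(16x)^j\le2n^{-4/5}$. ∎

**Lemma 5.** *With probability at least $1-n^{-1/2}$, the list $G_m$ has the following property. Take any $y\in Y$ and any $\varphi:Y\to[0,1]$ with mean $u\in(0,1)$. Draw $c$ uniformly from $S_n$. Given $c$, draw independent Bernoulli variables $\xi_i$ with means $\varphi(cg_ic^{-1}y)$, and put $N=\sum_i\xi_i$. Then every polynomial $P$ of degree less than $r$ satisfies*
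$$|EP(N)-EP(N_u)|\le n^{-1/8}\|P(N_u)\|_2.\tag{3}$$

*Proof.* Let $e_z=|Y|\mathbf 1_{\{z\}}-1\in L^2(Y)$. Then $\langle f,e_z\rangle=f(z)$ if $f$ has mean zero, and $\langle e_z,e_{z'}\rangle=|Y|\mathbf 1\{z=z'\}-1$. For $1\le j\le J=\min\{r-1,m\}$ define
$$D_j=\binom mj^{-1/2}\sum_{i_1<\dots<i_j}E_c\big[e_{cg_{i_1}c^{-1}y}\otimes\dots\otimes e_{cg_{i_j}c^{-1}y}\big],\qquad\Delta^2=\sum_{j=1}^J\|D_j\|^2.$$
If $y$ is replaced by $c_0y$, the substitution $c\mapsto c_0c$ shows that $D_j$ is translated by $c_0$ in every factor. Hence $\Delta$ depends only on $G_m$.

We first prove (3) with $\Delta$ in place of $n^{-1/8}$. The Krawtchouk polynomials
$$K_j=\binom mj^{-1/2}\sum_{|I|=j}\ \prod_{i\in I}\frac{\xi_i-u}{\sqrt{u(1-u)}}$$
are orthonormal when the $\xi_i$ are independent with mean $u$. On $\{0,1\}^m$ we can therefore write $P(N)=\sum_{j=0}^Jp_jK_j$, with $p_0=EP(N_u)$ and $\sum_jp_j^2=\|P(N_u)\|_2^2$.

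The function $f=(\varphi-u)/\sqrt{u(1-u)}$ has mean zero and norm at most 1. Under the law in the lemma, $EK_j=\langle f^{\otimes j},D_j\rangle$ for $j\ge1$. Thus
$$|EP(N)-p_0|\le\sum_{j\ge1}|p_j|\,\|D_j\|\le\Delta\,\|P(N_u)\|_2.$$

Next we average $\Delta^2$ over $G_m$. Expand $\|D_j\|^2$ using independent copies $c,c'$. For fixed $c$, the vectors $e_{cg_ic^{-1}y}$ are independent with mean zero, so the terms with two different index sets vanish in expectation. This leaves
$$E\|D_j\|^2=E_{c,c'}\Big(|Y|\,P_g\big(cgc^{-1}y=c'gc'^{-1}y\big)-1\Big)^j.$$
Put $w=c'^{-1}c$ and $z=c^{-1}y$, which are independent and uniform. The event inside is $g^{-1}wg\,z=wz$. So the right side equals $E(\rho_w(z,wz)-1)^j$.

The function $\rho_w$ depends only on the conjugacy class of $w$. Given this class and $z$, the labelling $wz$ has density $\rho_w(z,\cdot)$. With independent uniform $w,z,z'$ we obtain
$$E\|D_j\|^2=E\big[\rho_w(z,z')(\rho_w(z,z')-1)^j\big]=E(\rho-1)^{j+1}+E(\rho-1)^j\le4n^{-4/5},$$
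by Lemma 4 and $E(\rho-1)=0$. Hence $E\Delta^2\le4rn^{-4/5}\le n^{-3/4}$, and Markov's inequality gives $P(\Delta>n^{-1/8})\le n^{-1/2}$. ∎

To pass from moments to probabilities we use two classical facts. Write $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$.

- Beurling's function $S$ is entire of exponential type $2\pi$. It satisfies $S(0)=1$ and $0\le S(x)-\operatorname{sgn}x\le2\operatorname{sinc}^2x$ for real $x$ [19].
- By Bernstein's inequality, an entire function $F$ of exponential type $\omega$ that is bounded on $\mathbb R$ satisfies $\sup_{\mathbb R}|F'|\le\omega\sup_{\mathbb R}|F|$.

**Lemma 6.** *There are absolute constants $C_0\in\mathbb N$ and $C$ with the following property. Let $s\ge4$ be even with $C_0s<r$, and put $L=\max\{1,\sqrt{h/s}\}$. Let $\beta:(0,1)\to[0,1]$ be measurable. Suppose that for every $u$ there is a variable $N$ on $\{0,\dots,m\}$ that satisfies (3) and $\beta(u)\le P(N\le h)$. Then*
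$$(m+1)\int_0^1\beta(u)\,du\le h+L+Cs\,(2^{-s}+n^{-1/8})\sqrt{h+1}.$$

*Proof.* Put $F(x)=\frac12\big(1+S((h-x)/L)\big)$. This function has type $\omega=2\pi/L$, satisfies $F(h)=1$, and obeys
$$0\le F(x)-\mathbf 1\{x\le h\}\le\operatorname{sinc}^2((h-x)/L).$$
In particular $0\le F\le2$. Since $L\ge1$, Poisson summation gives $\sum_{i\in\mathbb Z\setminus\{0\}}\operatorname{sinc}^2(i/L)=L-1$. Also $\int_0^1P(N_u=i)\,du=1/(m+1)$ for $0\le i\le m$. Therefore
$$(m+1)\int_0^1EF(N_u)\,du=\sum_{i=0}^mF(i)\le h+L.\tag{4}$$
We now compare $\beta(u)$ with $EF(N_u)$. Write $v=mu$, $d=|v-h|$ and $H=C_1\sqrt{s(h+s)}$, where $C_1$ is a large absolute constant.

*The case $d\ge H$.* The standard binomial moment bound is $\|N_u-v\|_{2s}=O(\sqrt{sv}+s)$. We have $v\le h+d$, and both $s$ and $\sqrt{sh}$ are at most $H/C_1$. For large enough $C_1$ this gives $\|N_u-v\|_{2s}\le\frac12\sqrt{Hd}$, so
$$d^{-s}\|(N_u-v)^s\|_2\le2^{-s}(H/d)^2.$$
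If $v>h$, Markov's inequality and (3) for the polynomial $(x-v)^s$ give $\beta(u)\le2^{1-s}(H/d)^2$. If $v<h$, then $\beta(u)\le1\le P(N_u\le h)+2^{-s}(H/d)^2$. In both cases
$$\beta(u)\le EF(N_u)+2^{1-s}(H/d)^2.\tag{5}$$

*The case $d<H$.* Here $v\le(1+C_1)(h+s)\le2(1+C_1)sL^2$. Let $R=C_0s$, which is even. Let $P_0$ be the Taylor polynomial of $F$ at $v$ of degree $R-1$, and put $Q(x)=2\omega^R(x-v)^R/R!$. Bernstein's inequality gives $|F-P_0|\le Q$, so
$$F\le P_0+Q\le F+2Q.$$
Moreover $Q(x)\le2e^{-R}\exp(e\omega|x-v|)$. With $t=2e\omega\le4\pi e$, the binomial moment generating function yields
$$EQ(N_u)^2\le8e^{-2R}\exp\big(v(e^t-1-t)\big).$$
The last exponent is $O(v/L^2)=O(s)$, with absolute constants. We may therefore fix $C_0$ so that $\|Q(N_u)\|_2\le2^{-s}$. Then $\|(P_0+Q)(N_u)\|_2\le3$, and (3) gives
$$\beta(u)\le E(P_0+Q)(N)\le EF(N_u)+2^{1-s}+3n^{-1/8}.\tag{6}$$

Since $du=dv/m$, the error terms in (5) and (6) integrate to at most $(H/m)(8\cdot2^{-s}+6n^{-1/8})$. The lemma follows from (4) and $H\le C_1s\sqrt{h+1}$. ∎

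**Theorem 2.** *There are an absolute constant $\gamma>0$ and a number $n_0(q)$ with the following property. Let $n\ge n_0(q)$, let $m\ge1$, and put $s_n=\gamma\ln n/\ln\ln n$. With probability at least $1-n^{-1/2}$ over $G_m$, simultaneously for all $h$ and all exchangeable scores $T$,*
$$\varepsilon_T(G_m)\le\varepsilon_2:=\frac{h+\max\{1,\sqrt{h/s_n}\}+e^{-s_n}\sqrt{h+1}}{m+1}.$$

*Proof.* Fix a list with the property in Lemma 5, and define the non-increasing function
$$\beta(u)=\max_{y\in Y}\ \max_{Z\subseteq Y:\ \mu(Z)\ge u}P_c\big(\#\{i:cg_ic^{-1}y\in Z\}\le h\big).$$
Let $c$ be uniform and independent of $(T,y)$. By exchangeability, $(T\circ c,c^{-1}y)$ has the same law as $(T,y)$. Using (2),
$$\varepsilon_T(G_m)=P\big(\#\{i:T(cg_ic^{-1}y)\ge T(y)\}\le h\big)\le E\beta(U_y)\le\int_0^1\beta(u)\,du.$$

For $u\in(0,1)$, take $y$ and $Z$ attaining $\beta(u)$, and apply Lemma 5 to $\varphi=(u/\mu(Z))\mathbf 1_Z$. The resulting $N$ is at most $\#\{i:cg_ic^{-1}y\in Z\}$, so $\beta(u)\le P(N\le h)$.

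Thus Lemma 6 applies, with $s$ the largest even integer such that $C_0s<r$. For large $n$ we have $Cs(2^{-s}+n^{-1/8})\le e^{-s/2}$, and $s/2\ge s_n$ for a suitable absolute constant $\gamma$. This gives the stated bound. ∎

## 5 A uniform bound on the k-FWER

We can now state the main result. The reduction to a single test on the true null hypotheses is the one used in [2, 8].

**Theorem 3.** *Assume (A1) and (A2), and let $\varepsilon_1$ and $\varepsilon_2$ be as in Theorems 1 and 2.*

*(i) Fix the distribution $\mathcal D$, the pattern functions, the set $\mathcal K$, the threshold family, $h$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $G_m$, every calibration satisfies*
$$P_{X\sim\mathcal D}\Big(\exists k\in\mathcal K:\ \#\{\alpha\in A\setminus\bar A:\pi_\alpha(X)\ge\sigma_\alpha(\hat\tau,k)\}\ge k\Big)\le\varepsilon_1.$$

*(ii) Let $n\ge n_0(q)$. With probability at least $1-n^{-1/2}$ over $G_m$, the same probability is at most $\varepsilon_2$ simultaneously for all $h$, all finite pattern classes, all sets $\mathcal K$, all threshold families and calibrations, and all $\bar A$ and $\mathcal D$ satisfying the assumptions.*

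*Proof.* For $I\subseteq A$, let $T_I(z)$ be the supremum of the $\tau$ at which $z$ crosses on $I$, with $\sup\emptyset=-\infty$. The thresholds are monotone and left-continuous, and $A$ is finite. So $z$ crosses at $\tau$ on $I$ exactly when $T_I(z)\ge\tau$. Also $T_I\le T_A$. Hence, if $y$ crosses at $\hat\tau$ on $I$, then (1) gives
$$\#\{i:T_I(g_iy)\ge T_I(y)\}\le\#\{i:T_A(g_iy)\ge\hat\tau\}\le h.\tag{7}$$

Take $T=T_{A\setminus\bar A}$. The value $T(z)$ is a fixed function of $V(z)$. Thus $T$ is independent of $y$ by (A1), and is an exchangeable score by (A2). By (7), $\mathrm{Err}(G_m)\le\varepsilon_T(G_m)$. The two parts now follow from Theorems 1 and 2. ∎

Both parts improve on the bound $\overline{\mathrm{Bin}}(m,h,\delta)$ of [4].

**Corollary 1.** *(i) If $\delta+\theta(1-\delta)<2/e^2$, then $\varepsilon_1<\overline{\mathrm{Bin}}(m,h,\delta)$ for all $m$ and $h$. For two classes this holds whenever $n\ge7$ and $\delta\le0.1$.*

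*(ii) If $n\ge n_0(q)$, $p\le1/2$ and $\delta\le1/3$, then, with an absolute constant $C'$,*
$$\varepsilon_2-p\le C'\sqrt{\frac{\ln\ln n}{\ln n}}\ \Big(\overline{\mathrm{Bin}}(m,h,\delta)-p\Big).$$

*Proof.* The condition in (i) says that $2\delta_*/e^2>\delta$, and $\overline{\mathrm{Bin}}$ is strictly decreasing in its last argument. For two classes with $n\ge7$ and $\delta\le0.1$, the left side of the condition is at most $1/4<2/e^2$.

For (ii), a variable with a log-concave density exceeds its mean with probability at least $1/e$, and its density is at most the reciprocal of its standard deviation [13, Lemmas 5.4 and 5.5]. Hence
$$\overline{\mathrm{Bin}}(m,h,\delta)-p\ge(e^{-1}-\delta)\sqrt{\operatorname{Var}B}\ge\frac{e^{-1}-1/3}{\sqrt3}\cdot\frac{\sqrt{h+1}}{m+1}.$$
On the other hand, $\varepsilon_2-p\le(s_n^{-1/2}+e^{-s_n})\sqrt{h+1}/(m+1)$. ∎

So for fixed $\delta\le1/3$ and large $n$, Theorem 3(ii) has the order of quantifiers stated in [4], a smaller failure probability and a smaller bound. The required $n$ does not depend on $m$, $h$ or the number of hypotheses.

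## 6 The false discovery proportion

The same guarantees extend to closed testing [6]. Call $I\subseteq A$ *retained* if $\#\{i:T_I(g_iy)\ge T_I(y)\}>h$. The empty set is always retained. For a non-empty set $M\subseteq A$ of rejections, put
$$\overline{\mathrm{FDP}}(M)=\max\{|M\cap I|:I\text{ retained}\}\big/|M|.$$

**Corollary 2.** *With the quantifiers and the probability over $G_m$ of Theorem 3(i), respectively 3(ii),*
$$P_{X\sim\mathcal D}\Big(\forall M\ne\emptyset:\ |M\setminus\bar A|/|M|\le\overline{\mathrm{FDP}}(M)\Big)$$
*is at least $1-\varepsilon_1$, respectively $1-\varepsilon_2$.*

*Proof.* All the inequalities hold if $A\setminus\bar A$ is retained. This has probability $1-\varepsilon_T(G_m)$ for $T=T_{A\setminus\bar A}$, and Theorems 1 and 2 apply. ∎

By (7), a retained set contains at most $k-1$ of the rejections made at the thresholds $\sigma_\alpha(\hat\tau,k)$, for each $k\in\mathcal K$. So these bounds are at least as tight as the single-step FDP bounds of [4] for the same thresholds. Any conservative computational shortcut for closed testing inherits the guarantee.

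## 7 Numerical study

The two microarray data sets analysed in [4] have two classes, with $n=62$ and $n=72$. That study uses $m=1000$, $\delta=0.05$ and a target error probability of $0.05$. Table 1 gives the largest $h$ that each bound allows in this setting. A larger $h$ permits lower thresholds and hence more rejections.

**Table 1.** Largest admissible $h$.

| Bound | Type of statement | $h$ |
|---|---|---|
| $\overline{\mathrm{Bin}}(m,h,\delta)$, stated in [4] | given $G_m$ | 38 |
| $\varepsilon_1$, for $n=62$ or $n=72$ | given $G_m$, for a given distribution | 45 |
| $p$, as in [2, 8] | on average over $G_m$ | 49 |

For example, $h=45$ and $n=62$ give $\varepsilon_1\le0.04596+0.00370<0.05$. Theorem 3(i) thus recovers seven of the eleven steps that the binomial correction gives up. Theorem 3(ii) is asymptotic, and the constants in its proof are far too large for it to be used at these sample sizes.

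## 8 Discussion

Simultaneous permutation bounds on the FDP were introduced by Meinshausen [15]. Hemerik, Solari and Goeman [8] and Blanchard, Neuvial and Roquain [2] gave rigorous versions for prespecified threshold families, together with iterative improvements. These results, like the underlying exactness theorem [7], take the probability jointly over $X$ and $G_m$. The idea of separating the two sources of randomness in this problem is due to [4]. A similar separation leads to the Beta law for conditional coverage in conformal prediction [20].

Other guarantees for a fixed set of permutations change the test. One can take the set to be a subgroup [7, 10], or randomise afresh for each data set by composing with the inverse of a random element of the set [7, 21]. Averaging over that element gives a deterministic test, but it needs on the order of $m^2$ evaluations and its guarantee loses a factor of 2 [21]. Barber and Ramdas [1] prove related bounds with the same factor. For particular statistics with limiting distributions, permuted copies are known to be asymptotically independent [3].

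Our results differ from these in two ways. They concern the unmodified test with an ordinary random list, and they require nothing of the statistics beyond (A1) and (A2). To our knowledge, they are the first bounds in this setting in which the cost of fixing the list decreases with the number of samples.

Several tools in Section 4 are borrowed. The quantity $\Delta$ is the norm of a low-degree likelihood ratio in the sense of [11]. That limited independence approximately determines the probability of a threshold event is shown in [5], and Taylor expansion of a band-limited approximation is used for this purpose in [9]. The steps specific to our problem are the use of the contraction in Lemma 2, and the moment matching under a single random conjugation in Lemmas 4 and 5.

Our setting is narrower than that of [4] in three respects. We treat permutations of class labels, where [4] allows a general group. We add (A2), which by Proposition 1 cannot simply be dropped from Theorem 3(ii). Finally, the threshold family is fixed independently of the data, so the data-dependent shapes used in the experiments of [4] are not covered.

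## 9 Conclusions

For exchangeable samples, a list of random permutations can be kept fixed at a smaller cost than the binomial correction suggests. For a given distribution the gain is explicit and already useful at moderate sample sizes. For large samples, one typical list serves all distributions and pattern functions, and the correction is a vanishing fraction of the binomial one.

We do not claim that either rate is optimal. It remains open whether the logarithmic gain in Theorem 3(ii) can be replaced by a power of $n$, uniformly in $m$ and $h$.

## References

1. R. F. Barber and A. Ramdas. Monte Carlo testing: non-asymptotic guarantees without joint exchangeability. arXiv:2607.23010, 2026.
2. G. Blanchard, P. Neuvial, and E. Roquain. Post hoc confidence bounds on false positives using reference families. *Ann. Statist.*, 48:1281–1303, 2020.
3. E. Chung and J. P. Romano. Exact and asymptotically robust permutation tests. *Ann. Statist.*, 41:484–507, 2013.
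4. T. De Bie and J. Shawe-Taylor. Bounding the k-family-wise error rate using resampling methods. Manuscript.
5. I. Diakonikolas, P. Gopalan, R. Jaiswal, R. A. Servedio, and E. Viola. Bounded independence fools halfspaces. *SIAM J. Comput.*, 39:3441–3462, 2010.
6. J. J. Goeman and A. Solari. Multiple testing for exploratory research. *Statist. Sci.*, 26:584–597, 2011.
7. J. Hemerik and J. J. Goeman. Exact testing with random permutations. *TEST*, 27:811–825, 2018.
8. J. Hemerik, A. Solari, and J. J. Goeman. Permutation-based simultaneous confidence bounds for the false discovery proportion. *Biometrika*, 106:635–649, 2019.
9. D. M. Kane, J. Nelson, and D. P. Woodruff. On the exact space complexity of sketching and streaming small norms. In *Proc. SODA*, 2010.
10. N. W. Koning and J. Hemerik. More efficient exact group-invariance testing: using a representative subgroup. arXiv:2202.00967, 2022.
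11. D. Kunisky, A. S. Wein, and A. S. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.
12. E. L. Lehmann and J. P. Romano. Generalizations of the familywise error rate. *Ann. Statist.*, 33:1138–1154, 2005.
13. L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 30:307–358, 2007.
14. I. Meilijson and A. Nádas. Convex majorization with an application to the length of critical paths. *J. Appl. Probab.*, 16:671–677, 1979.
15. N. Meinshausen. False discovery control for multiple tests of association under general dependence. *Scand. J. Statist.*, 33:227–237, 2006.
16. I. Pinelis. An optimal three-way stable and monotonic spectrum of bounds on quantiles: a spectrum of coherent measures of financial risk and economic inequality. arXiv:1310.6025, 2013.
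17. B. E. Sagan. *The Symmetric Group*. Springer, second edition, 2001.
18. J. B. Shearer. A note on the independence number of triangle-free graphs. *Discrete Math.*, 46:83–87, 1983.
19. J. D. Vaaler. Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.*, 12:183–216, 1985.
20. V. Vovk. Conditional validity of inductive conformal predictors. In *Proc. Asian Conference on Machine Learning*, 2012.
21. A. Ramdas, R. F. Barber, E. J. Candès, and R. J. Tibshirani. Permutation tests using arbitrary permutation distributions. *Sankhyā A*, 85:1156–1177, 2023.
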